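\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ddt}{\tfrac{d}{dt}}

\title{A short proof of the existence theorem for\\
distributed partial state estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jaiswal, Berger and Tomar proved that a linear time-invariant (LTI) system,
observed over a balanced and strongly connected graph, admits a distributed
partial state estimator if, and only if, it is jointly partially detectable.
We give a short proof of this theorem, valid for every strongly connected
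graph. The network passes the measurements through a fixed chain of
first-order filters. This preserves partial detectability at every node, so
the problem reduces to a centralized one. The proof uses no Lyapunov
function, Laplacian eigenvalue or large coupling gain, and the only result
it quotes is the existence of a Luenberger gain for a detectable pair. The
estimator has the same form as the original one, but a larger order.
\end{abstract}

\section{Introduction}

An observer in the sense of Luenberger~\cite{luenberger} reconstructs the
state of a plant from its input and output. When the sensors are spread over
a network, it may happen that no node measures enough to do this alone. Each
node then runs a local estimator and exchanges data with its neighbors. If
all local estimates converge to the true value, the network is said to
achieve omniscience asymptotically.

Several methods are available for estimating the full state. Park and
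Martins~\cite{park}, in discrete time, and Wang and Morse~\cite{wang}, in
continuous time, relied on the theory of decentralized control. Kim et
al.~\cite{kim} and Han et al.~\cite{han} combined a decomposition of the
plant at each node with a large coupling gain. Mitra and
Sundaram~\cite{mitra} used successive observability decompositions and
consensus along spanning trees. In~\cite{mitrafun}, they also gave
sufficient conditions for the distributed estimation of a linear function of
the state in discrete time.

Jaiswal, Berger and Tomar~\cite{jbt} studied the latter problem for systems
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad y_i=C_ix+D_iu\quad(i=1,\dots,l),\qquad z=Kx,
\end{equation}
with constant real matrices, state $x(t)\in\R^n$, input $u(t)\in\R^m$, and
output $y_i(t)\in\R^{p_i}$ at node~$i$. Every node is to estimate
$z(t)\in\R^r$. Their main theorem states that, on a balanced and strongly
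connected graph, this is possible exactly when \eqref{plant} is jointly
partially detectable. Their proof first combines a three-block decomposition
with a rank criterion to obtain a centralized estimator. It then stabilizes
the coupled errors of the nodes by means of a Lyapunov function, the
spectral gap of the symmetrized Laplacian, and a Schur complement. One could
instead pass to a detectable subsystem and invoke a full-state design, but
this only moves the stabilization of the coupled errors into the cited
result.

The present paper avoids coupled errors altogether. Its contributions are as
follows.
\begin{enumerate}
\item The centralized existence theorem is derived in a few lines from the
definition of partial detectability (Theorem~\ref{thm:central}).
\item The main theorem of~\cite{jbt} is deduced from the centralized one by
a single differentiation identity, \eqref{key} below
(Theorem~\ref{thm:main}). The graph has to be strongly connected, but not
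balanced.
\item The same argument characterizes existence on an arbitrary directed
graph (Corollary~\ref{cor:general}).
\end{enumerate}

The idea of relaying measurements and estimating separately at each node is
not new. Park and Martins~\cite[Sec.~I-A]{park} describe it informally in
discrete time, and set it aside because of its cost in memory and
communication. Sundaram and Hadjicostis~\cite{sundaram} recover static data
by treating a linear iteration on a network as a system observed from one
node. What we add is a continuous-time relay that lies in the estimator
class of~\cite{jbt}, and the observation that it preserves partial
detectability. The existence theorem places no bound on the order, and our
estimator is larger than that of~\cite{jbt}. Remark~\ref{rem:order}, which
the proof does not need, shows how to recover local order at most $n$ on
balanced graphs.

Section~\ref{sec:pre} collects two standard facts.
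Sections~\ref{sec:central} and~\ref{sec:dist} treat the centralized and the
distributed problem. Section~\ref{sec:num} contains an example, and
Section~\ref{sec:concl} concludes.

A square matrix is \emph{stable} if all its eigenvalues have negative real
part, and $\otimes$ is the Kronecker product. Inputs are locally integrable,
states are locally absolutely continuous, and equations hold almost
everywhere. For a signal $f$, ``$f\to0$'' refers to $t\to\infty$, and
``$f=0$'' means that $f$ vanishes identically.

\section{Preliminaries}\label{sec:pre}

We quote one textbook result from systems theory.

\begin{prop}[{\cite[Ch.~3]{tsh}}]\label{prop:gain}
Suppose that $(F,G)$ is detectable, i.e., every solution of $\dot\xi=F\xi$
with $G\xi=0$ tends to zero. Then $F-LG$ is stable for some real matrix $L$.
\end{prop}

The communication graph $\mathcal G$ has nodes $1,\dots,l$. We put
$\gamma_{ij}=1$ if there is an edge from $j$ to $i$, and $\gamma_{ij}=0$
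otherwise. An undirected edge counts as two opposite edges. The Laplacian
$\mathcal L\in\R^{l\times l}$ is defined by
\begin{equation}\label{lap}
(-\mathcal La)_i=\sum_{j=1}^l\gamma_{ij}(a_j-a_i),\qquad a\in\R^l .
\end{equation}
The graph is \emph{balanced} if $\sum_j\gamma_{ij}=\sum_j\gamma_{ji}$ for
all $i$.

\begin{assum}\label{ass}
$\mathcal G$ is strongly connected, i.e., each node can be reached from each
other node along a directed path.
\end{assum}

In~\cite{jbt}, $\mathcal G$ is required to be directed, balanced and
strongly connected, or else undirected and connected. Both cases satisfy
Assumption~\ref{ass}. We need only the usual count of shortest paths.

\begin{lem}\label{lem:path}
If a shortest directed path from $j$ to $i$ has length $d$, then $d\le l-1$
and $[(-\mathcal L)^d]_{ij}>0$.
\end{lem}

\begin{proof}
A shortest path repeats no node, so $d\le l-1$. The entry is the sum of the
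products $\prod_{s=1}^d(-\mathcal L)_{i_si_{s-1}}$ over all sequences
$j=i_0,\dots,i_d=i$. In a nonzero product, each step follows an edge or
stays at a node, and staying is excluded by the minimality of $d$. Hence the
entry is the number of shortest paths from $j$ to $i$.
\end{proof}

\section{Centralized partial state estimation}\label{sec:central}

In this section we consider a system with one measured output,
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad z=Kx .
\end{equation}

\begin{defn}[\cite{jbt25,jbt}]\label{def:pd}
System \eqref{sys}, or the pair $(A,C)$, is \emph{partially detectable} with
respect to $K$ if $z\to0$ for every solution with $u=0$ and $y=0$.
\end{defn}

An equivalent rank test is given in~\cite[Sec.~4.2]{jbt25}; we do not use
it. The next theorem is known, see~\cite{darouach,jbt}, and so is the device
of estimating the state of a subsystem that contains $z$,
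see~\cite{fernando}. We prove the theorem directly from
Definition~\ref{def:pd}.

\begin{thm}\label{thm:central}
If \eqref{sys} is partially detectable with respect to $K$, then there is a
system
\begin{equation}\label{obs}
\dot\eta=N\eta+Hu+Ly,\qquad \hat z=R\eta,
\end{equation}
with $N$ stable, such that $\hat z-z\to0$ for all solutions of \eqref{sys}
and \eqref{obs}.
\end{thm}

\begin{proof}
Let the rows of $T$ be a basis of the space spanned by the rows of $CA^k$
and $KA^k$, $k\ge0$. This space contains the rows of $TA$, $C$ and $K$, so
there are matrices $\bar A,\bar C,R$ with
\[
TA=\bar AT,\qquad C=\bar CT,\qquad K=RT .
\]
We claim that $(\bar A,\bar C)$ is detectable. Let $\dot\xi=\bar A\xi$ and
$\bar C\xi=0$. Since $T$ is surjective, there is a solution of $\dot x=Ax$
with $Tx(0)=\xi(0)$. Then $Tx=\xi$ and $Cx=0$. Every derivative $A^kx$ of
$x$ is again a state trajectory with zero input and zero output. Hence
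$CA^kx=0$ and $KA^kx\to0$ for all $k$, and therefore $\xi=Tx\to0$.

By Proposition~\ref{prop:gain}, choose $L$ such that $N:=\bar A-L\bar C$ is
stable, and put $H:=TB-LD$. Then $e:=\eta-Tx$ satisfies $\dot e=Ne$, and so
$\hat z-z=Re\to0$.
\end{proof}

\section{Distributed partial state estimation}\label{sec:dist}

We return to system \eqref{plant}. Put
$\tilde C:=[\,C_1^\top\ \cdots\ C_l^\top\,]^\top$ and
$\tilde p:=p_1+\dots+p_l$, and partition the identity matrix as
$I_{\tilde p}=[\,E_1\ \cdots\ E_l\,]$ with $E_j\in\R^{\tilde p\times p_j}$.
As in~\cite{jbt}, the local estimators have the form
\begin{equation}\label{est}
\dot w_i=N_iw_i+H_iu+L_iy_i+\gamma M_i\sum_{j=1}^l\gamma_{ij}(w_j-w_i),
\qquad z_i=R_iw_i .
\end{equation}
The designer chooses the common dimension of the $w_i$, the real matrices
$N_i,H_i,L_i,M_i,R_i$, and $\gamma>0$.

\begin{defn}[\cite{jbt}]
System \eqref{plant} is \emph{jointly partially detectable} with respect to
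$K$ if the pair $(A,\tilde C)$ satisfies Definition~\ref{def:pd}. System
\eqref{est} is a \emph{distributed partial state estimator} for
\eqref{plant} that \emph{achieves omniscience asymptotically} if
$z_i-z\to0$ for all $i$ and all solutions of \eqref{plant} and \eqref{est}.
\end{defn}

\begin{thm}\label{thm:main}
Let $\mathcal G$ satisfy Assumption~\ref{ass}. Then \eqref{plant} admits a
distributed partial state estimator \eqref{est} that achieves omniscience
asymptotically if, and only if, \eqref{plant} is jointly partially
detectable with respect to $K$.
\end{thm}

\begin{proof}
$(\Rightarrow)$: Take a solution of \eqref{plant} with $u=0$ and
$y_1=\dots=y_l=0$. Then $w_1=\dots=w_l=0$ solves \eqref{est}, so
$z=z-z_1\to0$.

$(\Leftarrow)$: Give node $i$ the \emph{relay}
\begin{equation}\label{relay}
\begin{aligned}
\dot v_{i,0}&=-v_{i,0}+E_iy_i,\\
\dot v_{i,k}&=-v_{i,k}+\sum_{j=1}^l\gamma_{ij}(v_{j,k-1}-v_{i,k-1}),
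\qquad k=1,\dots,l-1,
\end{aligned}
\end{equation}
and stack $v_{i,0},\dots,v_{i,l-1}\in\R^{\tilde p}$ into a vector $v_i$. The
plant and all the relays together form one LTI system with state
$(x,v_1,\dots,v_l)$ and input $u$. Let $\Sigma_i$ denote this system with
measured output $v_i$ and with $z=Kx$ as the vector to be estimated. It is
of the form \eqref{sys}.

\smallskip\noindent
\textbf{Step 1:} \emph{Each $\Sigma_i$ is partially detectable.} Let $u=0$,
so that all states are smooth. By \eqref{lap}, the second line of
\eqref{relay} reads
$(\ddt+1)v_{i,k}=\sum_j(-\mathcal L)_{ij}v_{j,k-1}$. Induction on $k$ gives,
for all nodes $i$,
\begin{equation}\label{key}
\bigl(\ddt+1\bigr)^{k+1}v_{i,k}=\sum_{j=1}^l[(-\mathcal L)^k]_{ij}\,E_jy_j,
\qquad k=0,\dots,l-1 .
\end{equation}
Now fix $i$ and suppose that $v_i=0$. The $j$th block of \eqref{key} then
says that $[(-\mathcal L)^k]_{ij}\,y_j=0$. Taking for $k$ the distance from
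$j$ to $i$, we obtain $y_j=0$ from Lemma~\ref{lem:path}. This holds for
every $j$, so joint partial detectability yields $z\to0$.

\smallskip\noindent
\textbf{Step 2:} \emph{Each node runs a centralized estimator.}
Theorem~\ref{thm:central}, applied to $\Sigma_i$, provides a system
\begin{equation}\label{local}
\dot\eta_i=\hat N_i\eta_i+\hat H_iu+\hat L_iv_i,\qquad z_i=\hat R_i\eta_i,
\end{equation}
such that $z_i-z\to0$ for all inputs and all initial states. By appending
unused states with dynamics $\dot\zeta=-\zeta$, we give all $\eta_i$ the
same dimension. Let $S$ be the $l\times l$ matrix with ones on the first
subdiagonal and zeros elsewhere. Then \eqref{relay} and \eqref{local} are
exactly \eqref{est}, with $\gamma=1$,
\begin{gather*}
w_i=\begin{bmatrix}v_i\\ \eta_i\end{bmatrix},\qquad
N_i=\begin{bmatrix}-I&0\\ \hat L_i&\hat N_i\end{bmatrix},\qquad
H_i=\begin{bmatrix}0\\ \hat H_i\end{bmatrix},\\
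M_i=\begin{bmatrix}S\otimes I_{\tilde p}&0\\0&0\end{bmatrix},\qquad
R_i=\begin{bmatrix}0&\hat R_i\end{bmatrix},
\end{gather*}
and with $L_i$ equal to $E_i$ followed by zero rows.
\end{proof}

This completes the proof of the main theorem. The resulting estimator is
internally stable: if the relay states are ordered by $k$ and the $\eta_i$
come last, its system matrix is block triangular with diagonal blocks $-I$
and $\hat N_i$.

The argument also applies without Assumption~\ref{ass}. For $K=I$, the next
condition is equivalent to detectability from each source component of the
graph, the condition found in discrete time in~\cite{park}.

\begin{cor}\label{cor:general}
Let $\mathcal G$ be any directed graph. Let $\mathcal P_i$ consist of $i$
and all nodes with a directed path to $i$, and let $\tilde C_i$ stack the
matrices $C_j$, $j\in\mathcal P_i$. An estimator \eqref{est} that achieves
omniscience asymptotically exists if, and only if, $(A,\tilde C_i)$ is
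partially detectable with respect to $K$ for every $i$.
\end{cor}

\begin{proof}
$(\Rightarrow)$: Let $u=0$ and $y_j=0$ for $j\in\mathcal P_i$, and start
\eqref{est} at zero. No edge enters $\mathcal P_i$ from outside, so $w_j=0$
for $j\in\mathcal P_i$. Hence $z=z-z_i\to0$.

$(\Leftarrow)$: Step~1 gives $y_j=0$ for all $j\in\mathcal P_i$, which now
suffices for $z\to0$. Step~2 is unchanged.
\end{proof}

The design is summarized below. Like that of~\cite{jbt}, it is carried out
offline, with knowledge of the plant and the graph.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Design of \eqref{est} for a jointly partially
detectable system on a strongly connected graph
\smallskip\hrule
\begin{enumerate}
\item Append the relays \eqref{relay} to \eqref{plant} to form
$\Sigma_1,\dots,\Sigma_l$.
\item For each $\Sigma_i$, compute \eqref{local} as in the proof of
Theorem~\ref{thm:central}.
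\item Equalize the dimensions and assemble the matrices as in Step~2 above.
\end{enumerate}
\hrule\medskip

\begin{rem}[Order of the estimator]\label{rem:order}
Algorithm~1 gives local order at most $n+l(l+1)\tilde p$, whereas the design
of~\cite{jbt} has local order at most $n$. If $\mathcal G$ is balanced as
well as strongly connected, the smaller order can be recovered as follows.
The splitting of the gain is that of~\cite{jbt}, and the underlying
averaging effect is known as blended dynamics~\cite{lee}.

Apply the proof of Theorem~\ref{thm:central} to $(A,\tilde C)$, and
partition $\bar C$ and $L$ by nodes, so that
$N=\bar A-\sum_i\bar L_i\bar C_i$. Put $L_i=l\bar L_i$,
$N_i=\bar A-L_i\bar C_i$, $H_i=TB-L_iD_i$, $M_i=I$ and $R_i=R$. Then
$\sum_iN_i=lN$, and $e_i=w_i-Tx$ satisfies $z_i-z=Re_i$ and
$\dot e_i=N_ie_i+\gamma\sum_j\gamma_{ij}(e_j-e_i)$. Suppose that this system
is not stable along a sequence $\gamma\to\infty$. For each such $\gamma$
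there are $\lambda\in\C$ and complex vectors $a_i$ with
\[
\lambda a_i=N_ia_i+\gamma\sum_j\gamma_{ij}(a_j-a_i),\qquad
\operatorname{Re}\lambda\ge0,\qquad \sum_i\|a_i\|^2=1 .
\]
Sum these equations over $i$, once after multiplying by $a_i^*$ and taking
real parts, and once as they stand. Since $\mathcal G$ is balanced, we get
\[
\frac\gamma2\sum_{i,j}\gamma_{ij}\|a_i-a_j\|^2\le\max_i\|N_i\|,\qquad
\lambda\sum_ia_i=\sum_iN_ia_i .
\]
By the inequality and connectivity, all $a_i$ tend to the same $a\ne0$ along
a subsequence. By the equality, $\lambda$ then tends to some $\lambda_0$
with $Na=\lambda_0a$ and $\operatorname{Re}\lambda_0\ge0$, although $N$ is
stable. Thus every sufficiently large $\gamma$ works. Unlike~\cite{jbt},
this argument gives no explicit threshold for $\gamma$.
\end{rem}

\section{Numerical illustration}\label{sec:num}

The following example, which can be checked by hand, shows how the relays
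carry the measurements across an unbalanced graph.

\begin{exmp}
Let $A=\operatorname{diag}(1,2,3,4)$, $B=0$, $y_j=x_j$ for $j=1,2,3$, and
$z=x_1+x_2+x_3$. This system is jointly partially detectable. No node can
estimate $z$ alone, and the unstable component $x_4$ is invisible to the
whole network. Take the edges $1\to2$, $2\to3$, $3\to1$ and $2\to1$. The
Laplacian and the distances $d_{ij}$ from $j$ to $i$ are
\[
\mathcal L=\begin{bmatrix}2&-1&-1\\-1&1&0\\0&-1&1\end{bmatrix},\qquad
[d_{ij}]=\begin{bmatrix}0&1&1\\1&0&2\\2&1&0\end{bmatrix}.
\]
Let $s_{ij}$ be the $j$th entry of $v_{i,d_{ij}}$. All shortest paths are
unique, so \eqref{key} gives $(\ddt+1)^{d_{ij}+1}s_{ij}=x_j$. Since
$(\ddt+1)x_j=(j+1)x_j$, it follows that
\[
\bigl(\ddt+1\bigr)^{d_{ij}+1}\bigl((j+1)^{d_{ij}+1}s_{ij}-x_j\bigr)=0 .
\]
In this example the stage \eqref{local} can therefore be replaced by the
static maps
\[
z_1=2s_{11}+9s_{12}+16s_{13},\quad
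z_2=4s_{21}+3s_{22}+64s_{23},\quad
z_3=8s_{31}+9s_{32}+4s_{33}.
\]
For all initial states, each error $z_i-z$ is $e^{-t}$ times a polynomial of
degree at most two.
\end{exmp}

\section{Conclusion}\label{sec:concl}

On a strongly connected graph, a fixed chain of filters turns joint partial
detectability into partial detectability from each single node. The
existence theorem of~\cite{jbt} therefore follows from its centralized
counterpart, with no balance assumption and no coupled error system to
stabilize. The price is a larger estimator. We have not addressed the
smallest possible order.

\end{document}
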